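# The Gain–Exploitability Frontier Against Farsighted Logit Opponents in Long Matches with Revealed Play

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategy that exploits a boundedly rational opponent can usually be exploited in turn. Moreover, in a single play of a zero-sum extensive-form game, the best strategy against a logit opponent is NP-hard to compute. We study matches of $T$ rounds of a two-player game with perfect recall. The play of each round is revealed when it ends, and a logit opponent of known rationality responds to the whole committed strategy. We assume that two strategies give this opponent different one-round payoffs, since otherwise the zero-sum problem is trivial. Our results are as follows.

1. For every such zero-sum game and every exploitability budget, we determine the best gain per round as $T\to\infty$.
2. Given two such strategies, we attain this frontier in time polynomial in the game tree and $T$. Without a budget, the total loss against the optimal commitment is bounded independently of $T$.
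3. The trade-off disappears in normal-form games, and in extensive-form games under the counterfactual logit response applied round by round. In normal-form games, bounded *total* exploitability suffices for the optimal limiting gain.
4. We determine the limiting value of commitment in general-sum matches.

## 1 Introduction

A Nash equilibrium of a large zero-sum game can be approximated by counterfactual regret minimization (CFR) (Zinkevich et al. 2007). It cannot be exploited, but it may win little from an opponent who makes mistakes. The standard model of such an opponent is the logit quantal response (McKelvey and Palfrey 1995, 1998). The best commitment against it is called a quantal Stackelberg equilibrium (QSE), and it has been studied in security games (Yang, Ordóñez, and Tambe 2012), normal-form games (Černý et al. 2020) and extensive-form games (Černý et al. 2021).

Milec et al. (2021) judge a strategy by two numbers: its *gain* against the quantal opponent and its *exploitability* by a rational one. They prove that maximizing gain is NP-hard in zero-sum extensive-form games. They then balance the two numbers with CFR-based heuristics, evaluated experimentally. This leaves a basic question: **which pairs of gain and exploitability are possible, and can the best pairs be reached efficiently?**

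We answer this question for long matches, a natural setting for commitment because an opponent needs repeated play to learn a strategy. We apply the QSE model to the match as a whole, so the opponent's action values include the remaining rounds. We assume that the play of each round is revealed afterwards. The one-round problem remains hard.

Earlier work treats the two objectives under other assumptions. Restricted Nash responses give the optimal trade-off against a *fixed* opponent (Johanson, Zinkevich, and Bowling 2007). Safe exploitation in repeated games limits the risk of reacting to observed mistakes (Ganzfried and Sandholm 2015; Müller et al. 2025; Li and Huang 2026). Those methods do not choose which mistakes occur. A quantal opponent's mistakes depend on our strategy, and adding a safety rule changes the values he responds to. Work on learning against quantal followers bounds regret and does not constrain exploitability (Chen, Wang, and Yang 2023; Hebbar and Langbort 2025; Zhang 2026). For rational players, repetition is known to simplify equilibrium computation (Littman and Stone 2005), and a linear program describes the long-run value of commitment (Zuo and Tang 2015; Collina, Arunachaleswaran, and Kearns 2023).

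The contributions are the following. **1)** We define a convex–concave game whose value exceeds that of the original game by $g(\lambda)$, where $\lambda$ is the opponent's rationality. Outside a trivial class of games, the best limiting gain per round at exploitability $\varepsilon$ per round is

$$\inf_{k\ge1}\{\,k\,g(k\lambda)+(k-1)\varepsilon\,\}.$$

**2)** Given one strategy whose payoff against the opponent differs from that of a Nash strategy, we attain this frontier in polynomial time. The only optimization needed can be done by CFR. **3)** For normal-form games, and for the counterfactual response of Milec et al. applied in each round, the frontier is constant. Its height is at least the one-round QSE gain and can be exponentially larger. **4)** The same number $g(\lambda)$ determines the long-run value of commitment in general-sum games.

## 2 Background

### 2.1 Extensive-form games

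Let $G$ be a finite two-player extensive-form game with perfect recall, possibly with chance moves. Except in Section 3.2, the game is zero-sum: at a leaf $z\in Z$ the follower (he) pays the leader (she) the amount $u(z)\in[0,1]$. The follower moves at most $D\ge1$ times on any path and has at most $n\ge2$ actions at each information set. In a normal-form game he has a single information set, which is always reached.

A leader's strategy is a realization plan $x$ in a polytope $\mathcal X$. A follower's strategy $y$ gives a distribution $y_I$ at each of his information sets $I$. We write $u(x,y)$ for the expected payoff, $v$ for the value of $G$, and $x^{NE}$ for a maximin strategy.

A follower's *sequence* $s$ is either $\emptyset$ or a pair $Ia$. Let $Z(s)$ and $\mathcal I(s)$ be the leaves and the follower's information sets before which his last move is $s$. We write $Ia\sqsubseteq z$ if he plays $a$ at $I$ on the path to $z$. The products of his own action probabilities up to $s$ and up to $I$ are $y[s]$ and $y[I]$.

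Let $\pi_z$ and $\pi_I$ be the reach probabilities contributed by the leader and chance, summed over the nodes of $I$. They are linear in $x$. Call $I$ *live* if $\pi_I>0$. A *baseline* assigns a number $V_I$ to each live set, and it defines

$$q_{Ia}=\frac1{\pi_I}\Big(\sum_{z\in Z(Ia)}\pi_zu(z)+\sum_{J\in\mathcal I(Ia)}\pi_JV_J\Big),\qquad V_\emptyset=\sum_{z\in Z(\emptyset)}\pi_zu(z)+\sum_{J\in\mathcal I(\emptyset)}\pi_JV_J. \tag{1}$$

Terms of weight zero are omitted. By perfect recall, both expressions are weighted averages.

### 2.2 Logit response

Facing a vector $q$ of losses, a logit player with precision $\beta>0$ plays $\sigma_a\propto e^{-\beta q_a}$ and loses $B_\beta(q)=\sum_a\sigma_aq_a$. With $H$ denoting entropy and all logarithms natural,

$$\beta\,(q_a-B_\beta(q))=-\log\sigma_a-H(\sigma). \tag{2}$$

Fix a rationality $\lambda>0$. We treat two models together:

- In the **agent** model (McKelvey and Palfrey 1998), the precision at $I$ is $\lambda_I=\lambda$.
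- In the **counterfactual** model (Milec et al. 2021), it is $\lambda_I=\lambda\pi_I$.

They coincide in normal-form games. In both, the response is computed from the leaves upward by (1) and $V_I=B_{\lambda_I}(q_I)$. The leader earns $F(x;u)=V_\emptyset$. This definition applies to arbitrary real leaf payoffs, and we abbreviate $F(x)=F(x;u)$.

### 2.3 Matches, gain and exploitability

**Definition 1.** In the *match* $G^T$, the game $G$ is played $T$ times, payoffs are added, and the leaf reached in each round is announced to both players. A leader's strategy $\mathbf x$ chooses a plan in $\mathcal X$ after every sequence of leaves. If $x_1$ is its first plan and $\mathbf x|z$ its continuation after $z$, its payoff against the logit follower is

$$F_T(\mathbf x)=F(x_1;u+c),\qquad c(z)=F_{T-1}(\mathbf x|z),\qquad F_0=0.$$

In the agent model this is exactly the logit agent response in the tree of $G^T$. In the counterfactual model, reach probabilities are measured from the start of the current round. Measured from the start of the match, they would typically decay exponentially and make the follower play almost uniformly. In both models the response is unique at all reachable information sets.

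The *gain* and *exploitability* of $\mathbf x$ are totals over the match:

$$\mathcal G(\mathbf x)=F_T(\mathbf x)-Tv,\qquad \mathcal E(\mathbf x)=Tv-\min_{\mathbf y}u(\mathbf x,\mathbf y).$$

The minimum ranges over all follower strategies in $G^T$. A QSE of the match maximizes $\mathcal G$.

**Definition 2.** The game is *trivial* if $F$ is constant on $\mathcal X$. Otherwise there are $x'\in\mathcal X$ and $\Delta\in(0,1]$ with $|F(x')-F(x^{NE})|\ge\Delta$. We then say that $x'$ has *gap* $\Delta$.

For example, if $v>0$ and the leader can forfeit a round for payoff $0$, then forfeiting has gap $v$.

**Observation 1.** In a trivial game all match strategies have the same gain, so repeating $x^{NE}$ is optimal in both metrics.

Indeed, by induction on $T$ the function $c$ in Definition 1 is constant, so it does not affect the response.

## 3 The Frontier of Gain and Exploitability

This section states the results. Complete proofs are in the appendix.

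### 3.1 Zero-sum matches

We replace the logit follower by a rational follower who pays a penalty for nonuniform play. For a distribution $y$ on a finite set, let

$$\Gamma(y)=\sup_\sigma\Big\{H(\sigma)+\sum_ay_a\log\sigma_a\Big\},$$

where $\sigma$ ranges over distributions with full support. The function $\Gamma$ is convex, takes values in $[0,\log n]$, and vanishes at the uniform distribution.

**Definition 3.** Let $\omega_I=\pi_I$ in the agent model and $\omega_I=1$ in the counterfactual model. The *penalized game* has payoff

$$L_\lambda(x,y)=u(x,y)+\frac{R(x,y)}\lambda,\qquad R(x,y)=\sum_I\omega_I\,y[I]\,\Gamma(y_I).$$

Define

$$g(\lambda)=\max_x\min_yL_\lambda(x,y)-v\ \ge0,\qquad \Psi(\varepsilon)=\inf_{k\ge1}\{k\,g(k\lambda)+(k-1)\varepsilon\}.$$

**Theorem 2.** In either model, every strategy in $G^T$ satisfies $\mathcal G\le T\,\Psi(\mathcal E/T)\le T\,g(\lambda)$.

*Proof (Sketch).* Against a logit follower, the leader earns at most her penalized payoff against any fixed $y$. We take $y$ optimal in the penalized game with rationality $k\lambda$. The exploitability bounds her unpenalized payoff against the same $y$ from below. ∎

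The main result is that this bound is attained.

**Theorem 3.** Suppose $x'$ has gap $\Delta$. Let $T\ge9$, $\Lambda=\sqrt{T\log T}$ and $\varepsilon\in[0,1]$. There are strategies in $G^T$ with the following guarantees, where all implied constants are absolute.

**(a)** In either model, $\ \mathcal G\ge Tg(\lambda)-O(D/\Delta)$.

**(b)** In either model, $\ \mathcal G\ge T\Psi(\varepsilon)-O(D\Lambda/\Delta)\ $ and $\ \mathcal E\le T\varepsilon+O(D\Lambda/\Delta)$.

**(c)** In the agent model, $\ \mathcal G\ge T\Psi(\varepsilon)-O(M\Lambda+M/\Delta)\ $ and $\ \mathcal E\le T\varepsilon+O(M/\Delta)$, where $M=D+2+D(1+\log n)/\lambda$.

Given rational $G,\lambda,\varepsilon,x'$ and $\Delta$, the plan for each round can be computed in time polynomial in the input length and $T$.

*Proof (Sketch).* The leader keeps an account of how much she will still win, and stops exploiting when it is empty. The rule for updating the account determines the follower's action values exactly. In each round she solves the penalized game at a rationality $k\lambda$, with $k$ chosen by an online learning rule. One regret bound shows that the account empties in time on every path. A second bounds the exploitability. ∎

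The function $\Psi$ is concave, nondecreasing and upper semicontinuous, hence continuous. Theorems 2 and 3 therefore identify it as the exact limiting frontier. Part (a) approximates the QSE of the match with a total error independent of $T$. The errors in (a) and (b) depend on the game only through $D$ and $\Delta$, so the match need not be long compared with the size of the tree.

**Corollary 4.** In the counterfactual model, and in all normal-form games, $\Psi(\varepsilon)=g(\lambda)\ge\max_xF(x)-v$ for every $\varepsilon\ge0$. If the game is nontrivial, a single strategy therefore has gain $Tg(\lambda)-O(\Lambda)$ and exploitability $O(\Lambda)$. In normal-form games the exploitability can be made $O(1)$. Here the constants depend on $G$ and $\lambda$.

*Proof.* In these cases $R$ does not depend on $x$. By the minimax identity of Lemma 2 below,

$$k\,g(k\lambda)=\min_y\big\{k\,(\max_xu(x,y)-v)+R(y)/\lambda\big\}.$$

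This is nondecreasing in $k$, so the infimum defining $\Psi$ is attained at $k=1$. Theorem 2 with $T=1$ gives $g(\lambda)\ge\max F-v$. Now apply Theorem 3 with $\varepsilon=0$. ∎

In the next two examples, $\lambda\ge3$ and $W\approx0.278$ solves $We^W=1/e$. The values of $g$ follow from Lemmas 1 and 2, with $s=(-W,1)$.

**Example 1.** Repetition can raise the gain per round by a factor exponential in $\lambda$. Let the leader choose a row of $\left(\begin{smallmatrix}1/2&1\\0&0\end{smallmatrix}\right)$, so $v=1/2$. Playing the first row with probability $r$ earns $\frac r2+\frac r2(1+e^{\lambda r/2})^{-1}$. This exceeds $v$ only if $r>1/2$, so the one-round QSE gains at most $e^{-\lambda/4}/2$. In contrast, $g(\lambda)=W/\lambda$.

**Example 2.** In the agent model the trade-off can be real. Let the leader forfeit, take $1/2$, or let the follower choose between paying $1/2-\alpha$ and $1$, where $0<\alpha<W/\lambda$. Then $g(k\lambda)=\max\{0,W/(k\lambda)-\alpha\}$, and

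$$\Psi(\varepsilon)=(W/\lambda-\alpha)\min\{1,\varepsilon/\alpha\}.$$

The loss of order $\sqrt{T\log T}$ in Theorem 3(c) cannot be reduced, and the bounded exploitability cannot be made zero.

**Proposition 5.** Consider the nontrivial matrix game $\left(\begin{smallmatrix}1/2&0\\0&1\end{smallmatrix}\right)$ with $\lambda\ge3$. Here $g(\lambda)>0$, but $\mathcal E=0$ implies $\mathcal G=0$. Moreover, there is $c>0$ such that, for all large $T$, $\mathcal E\le T^{1/4}$ implies $\mathcal G\le Tg(\lambda)-c\sqrt{T\log T}$.

### 3.2 General-sum matches

Now let the leader receive $w(z)\in[0,1]$ while the follower still loses $u(z)$. The response, the quantities $v$, $F$, $F_T$ and $g$, and triviality are defined from $u$ as before. Let $\mathcal U$ be the convex hull of the pairs $(w(x,y),u(x,y))$.

**Theorem 6.** If the game is nontrivial, then in either model the leader's optimal payoff per round in $G^T$ converges to

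$$\max\{\bar w:\ (\bar w,\bar u)\in\mathcal U,\ \bar u\le v+g(\lambda)\}.$$

Without chance moves, $\mathcal U$ is the convex hull of the leaf payoffs, so this is a linear program once $g(\lambda)$ is known. For a rational follower in a bimatrix game, the limit is the same program with $g(\lambda)$ replaced by $0$ (Zuo and Tang 2015; Collina, Arunachaleswaran, and Kearns 2023). In nontrivial bimatrix games, the follower's errors thus never hurt the leader in the limit.

## 4 Computing Strategies on the Frontier

### 4.1 Algorithm for the penalized game

The function $B_\beta$ is not monotone. Making a mistake very costly can help the follower, because he then avoids it. The remedy is to cap the cost of every mistake at $1/\beta$ above the resulting value. This is a form of the equal-markup rule in logit pricing (Anderson, de Palma, and Thisse 1992).

**Lemma 1.** Let $\hat B_\beta(q)=\min_y\{\langle y,q\rangle+\Gamma(y)/\beta\}$ and $s_a=\min\{\beta(q_a-\hat B_\beta(q)),1\}$. Then

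$$B_\beta(q)\le\hat B_\beta(q)\le\max_aq_a,\qquad B_1(s)=0,\qquad -\log n\le s_a\le1.$$

The minimum is attained at $y_a=\sigma_a(1-s_a)$, where $\sigma_a\propto e^{-s_a}$.

The *capped baseline* of $x$ at rationality $\lambda$ is defined by (1) and $V_I=\hat B_{\lambda_I}(q_I)$. Its values lie in $[0,1]$. Write $\hat F_\lambda(x)$ for its root value $V_\emptyset$. The *capped response* plays the minimizer from Lemma 1 at live sets and plays uniformly elsewhere.

**Lemma 2.** For all $x$, $y$ and all leaf payoffs $u'$, we have $F(x;u')\le u'(x,y)+R(x,y)/\lambda$. Furthermore, $\hat F_\lambda(x)=\min_yL_\lambda(x,y)$, the capped response attains this minimum, and

$$v+g(\lambda)=\min_y\max_xL_\lambda(x,y).$$

In particular, $\hat F_\lambda$ is concave. It can be maximized by CFR-$f$ (Davis, Burch, and Bowling 2014), in which the leader runs CFR and the follower answers each iterate. We let him answer with the capped response $y$. In the agent model, we also add $\Gamma(y_I)/\lambda$ to the leader's payoff at each leaf below $I$ in that iteration.

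**Proposition 7.** Suppose the leader has $N$ information sets with at most $A$ actions each. After $m$ iterations, her average plan $\bar x$ satisfies $\hat F_\lambda(\bar x)\ge v+g(\lambda)-(D+1)N\sqrt{A/m}$.

### 4.2 Algorithm for the match

The leader cannot change the payoffs of $G$, but she can cap the cost of a mistake by winning less later. We use promised continuation values, as in the theory of repeated games (Abreu, Pearce, and Stacchetti 1990; Fudenberg and Levine 1994). Promises must be kept on every path, so we remove the luck from each round with the advantage-sum estimator (Zinkevich et al. 2006):

$$\tilde u(z)=V_\emptyset+\sum_{Ia\sqsubseteq z}(q_{Ia}-V_I).$$

**Lemma 3.** Fix $x$ and any baseline.

**(i)** For every $y$, $\ \mathbb E_{x,y}[\tilde u]=u(x,y)$.

**(ii)** Suppose $B_{\lambda_I}(d_I)=0$ at every live $I$, and put $d(z)=\sum_{Ia\sqsubseteq z}d_{Ia}$. If $c(z)=C+d(z)-\tilde u(z)$ whenever $\pi_z>0$, then $F(x;u+c)=C$. At each live $I$, the follower plays the logit response to $d_I$.

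The strategies of Theorem 3 follow one scheme. It balances the two objectives with a weight $p=1/k$, in the manner of approachability against an opponent of unknown type (Blackwell 1956; Aumann and Maschler 1995). It is also related to two empirical findings of Milec et al. (2021): mixing in a rational opponent helps, and so does training against a more rational one.

**Preparation.** Let $\mathcal P=\{j/T^2:1\le j\le T^2\}$. For part (a), use $\mathcal P=\{1\}$ instead. For each $p\in\mathcal P$, compute $x_p$ with $\hat F_{\lambda/p}(x_p)\ge v+g(\lambda/p)-T^{-3}$. Let $\gamma$ be a rational lower approximation, within $1/T$, of

$$\min_{p\in\mathcal P}\ \frac{\hat F_{\lambda/p}(x_p)-v+(1-p)\varepsilon}{p}. \tag{3}$$

The capped baseline of $x_p$ at rationality $\lambda/p$ defines $\tilde u$ and the vectors $s_I$ of Lemma 1. Set $d_I=s_I/\lambda_I$, where $\lambda_I$ is the follower's *true* precision under $x_p$.

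**Exploitation.** In round $t$, play $x_{p_t}$ for a grid point $p_t\in[p_t^\circ,\,p_t^\circ+2/T^2]$. Let $\tilde u_t$ and $d_t$ be the values of $\tilde u$ and $d$ at the leaf reached. Put

$$\xi_t=\gamma+\varepsilon+d_t,\qquad \Xi_t=\sum_{r\le t}\xi_r,\qquad \Pi_t=\frac1T\prod_{r\le t}(1+\eta\xi_r),\qquad \eta=\frac{\Lambda}{MT}.$$

The target $p_t^\circ$ and the constants are given in the table. The last row is the $(A,B)$-Prod rule (Even-Dar et al. 2008; Sani, Neu, and Lazaric 2014).

| Part | $M$ | $p_t^\circ$ | $\rho$ | $\ell$ |
|---|---|---|---|---|
| (a) | $D+2$ | $1$ | $0$ | $2M$ |
| (b) | $D+2$ | $1/(1+\eta\max\{0,-\Xi_{t-1}\})$ | $3M\Lambda$ | $2M\Lambda$ |
| (c) | $D+2+D(1+\log n)/\lambda$ | $\Pi_{t-1}/(1+\Pi_{t-1})$ | $3M\Lambda$ | $M$ |

**Account.** Let $f=F(x^{NE})$, $h=v+\gamma-f$ and $K=\lceil(\ell+1)/\Delta\rceil$. Set

$$P_0=(T-K)h-\rho-1,\qquad P_t=P_{t-1}+f+d_t-\tilde u_t.$$

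A deterministic test ends the exploitation. It may fire only if $P_t\le0$, and it must fire if $P_t\le-1$. This tolerance allows finite precision. Let $\theta$ be the first time it fires. If $T\le K$ or $\theta=0$, play $x^{NE}$ for the whole match instead.

**Settlement.** Let $b=K\max\{0,F(x')-f\}$. After round $\theta$, choose $x''$ on the segment from $x^{NE}$ to $x'$ such that

$$K\,(F(x'')-f)=b+P_\theta. \tag{4}$$

Play $x''$ for $K$ rounds and $x^{NE}$ thereafter.

## 5 Conclusion

In long zero-sum matches with revealed play, one family of convex–concave games determines how much can be won from a farsighted logit opponent and at what risk. These games can be solved by CFR, and a simple account turns their solutions into asymptotically optimal strategies.

The gain guarantees require that $\lambda$ is known and that the opponent values the whole remaining match. The exploitability guarantees hold against every opponent. Both rely on the leader learning the opponent's information sets and actions after each round, so they do not cover poker in which folded cards stay hidden. That case, unknown rationality, and an experimental evaluation are left open.

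## Appendix A: Proofs

### A.1 Proof of Lemma 1

For $t\in\mathbb R$ put $s_a=\min\{\beta(q_a-t),1\}$. The sum $\sum_as_ae^{-s_a}$ is continuous in $t$. It is nonnegative at $t=\min q$ and nonpositive at $t=\max q$. Fix a root $t$ between them, and let $\sigma_a\propto e^{-s_a}$. Then $B_1(s)=0$, so (2) gives $s_a=-\log\sigma_a-H(\sigma)\ge-\log n$. We show that $t=\hat B_\beta(q)$.

Averaging (2) with weights $y$ shows that, for every vector $q'$,

$$B_\beta(q')\le\langle y,q'\rangle+\Gamma(y)/\beta.$$

Taking $q'=q$ gives $B_\beta(q)\le\hat B_\beta(q)$. Taking $q'=t+s/\beta\le q$, for which $B_\beta(q')=t$, gives $t\le\hat B_\beta(q)$.

Now let $y_a=\sigma_a(1-s_a)$. This is a distribution because $s_a\le1$ and $\langle\sigma,s\rangle=0$. The concave function $\sigma'\mapsto H(\sigma')+\sum_ay_a\log\sigma'_a$ has, at $\sigma$, the partial derivatives

$$-\log\sigma_a-1+y_a/\sigma_a=H(\sigma).$$

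They are all equal, so $\sigma$ maximizes this function on the simplex, and $\Gamma(y)=-\langle y,s\rangle$. If $y_a>0$, then $s_a<1$ and hence $q_a=t+s_a/\beta$. Therefore $\langle y,q\rangle+\Gamma(y)/\beta=t$. ∎

### A.2 Proof of Lemma 3

Sums over information sets below range over live sets.

(i) By (1),

$$V_\emptyset+\sum_{I,a}\pi_I\,y[Ia]\,q_{Ia}=u(x,y)+\sum_J\pi_J\,y[J]\,V_J.$$

Rearranging gives

$$u(x,y)=V_\emptyset+\sum_I\pi_I\,y[I]\,\big(\langle y_I,q_I\rangle-V_I\big), \tag{5}$$

and the right side is $\mathbb E_{x,y}[\tilde u]$.

(ii) For a sequence $s$, put $m(s)=C-V_\emptyset+\sum(d_{Ja}-q_{Ja}+V_J)$, summing over the follower's moves $Ja$ up to and including $s$. Then $c(z)=m(s)$ for reachable $z\in Z(s)$.

We claim that under the payoffs $u+c$, each live $I\in\mathcal I(s)$ has value $V_I+m(s)$. Assume this below $I$. Since (1) is a weighted average, action $a$ has value

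$$q_{Ia}+m(Ia)=V_I+m(s)+d_{Ia}.$$

The follower thus plays the logit response to $d_I$, and $B_{\lambda_I}(d_I)=0$ proves the claim. The root value is $V_\emptyset+m(\emptyset)=C$. ∎

### A.3 Proof of Lemma 2

For both the logit baseline and the capped baseline, Lemma 1 gives $\langle y_I,q_I\rangle-V_I\ge-\Gamma(y_I)/\lambda_I$. At live sets $\pi_I/\lambda_I=\omega_I/\lambda$, and the other sets contribute nonnegatively to $R$. So (5) gives $V_\emptyset\le u(x,y)+R(x,y)/\lambda$. This argument holds for arbitrary leaf payoffs. For the capped baseline and the capped response, every inequality in it is an equality.

The function $L_\lambda$ is affine in $x$. It is convex and lower semicontinuous in the follower's realization plan, because

$$y[I]\,\Gamma(y_I)=\sup_\sigma\sum_ay[Ia]\,\big(H(\sigma)+\log\sigma_a\big).$$

Both sets of plans are compact and convex. By Sion's (1958) minimax theorem, the maximum and minimum can be exchanged, and both are attained. ∎

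### A.4 Proof of Theorem 2

Fix $k\ge1$. By Lemma 2, there is $y$ with $L_{k\lambda}(x,y)\le v+g(k\lambda)$ for all $x$. Run $\mathbf x$ against the follower who plays $y$ in every round. Let $x_t$ be the random plan used in round $t$, and let $\bar x=\frac1T\mathbb E\sum_tx_t\in\mathcal X$.

Lemma 2 with $u'=u+c$ gives

$$F_T(\mathbf x)\le L_\lambda(x_1,y)+\mathbb E_{x_1,y}\,F_{T-1}(\mathbf x|z).$$

By induction, $F_T(\mathbf x)\le TL_\lambda(\bar x,y)$. By the definition of exploitability, $Tu(\bar x,y)\ge Tv-\mathcal E$. Since $L_\lambda=kL_{k\lambda}-(k-1)u$,

$$F_T(\mathbf x)\le Tk\big(v+g(k\lambda)\big)-(k-1)(Tv-\mathcal E)=Tv+Tk\,g(k\lambda)+(k-1)\mathcal E.$$

Take the infimum over $k$. The choice $k=1$ shows $\Psi\le g(\lambda)$. ∎

### A.5 Proof of Theorem 3

We need two more lemmas. Let $\kappa=1+2\log n$.

**Lemma 4.** The function $F(x;u')$ is jointly continuous, and it is $\kappa^D$-Lipschitz in $u'$ for the maximum norm. The function $F(x)$ is Lipschitz with constant $2^{\mathrm{poly}(|G|)}$.

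*Proof.* By (2), $\partial_aB_\beta=\sigma_a(1+\log\sigma_a+H(\sigma))$, so $\|\nabla B_\beta\|_1\le\kappa$. Averaging is nonexpansive, and $B$ is applied at most $D$ times along a path. This gives the bound in $u'$.

For the dependence on $x$, suppose $|u'|\le U$ and put $Q_I=\pi_Iq_I$. Then $\pi_IV_I$ equals $B_\lambda(Q_I)$ in the counterfactual model and $\pi_IB_\lambda(Q_I/\pi_I)$ in the agent model. Set it to $0$ when $\pi_I=0$. On the cone $\|Q_I\|_\infty\le U\pi_I$, the gradient in $Q_I$ has $\ell_1$-norm at most $\kappa$, and the derivative in $\pi_I$ has absolute value at most $(1+\kappa)U$. Both maps are thus Lipschitz on the closed cone. Composing them with the linear maps in (1) proves the lemma. ∎

We next record the basic estimates. Let $\Psi^*=g(\lambda)$ in part (a) and $\Psi^*=\Psi(\varepsilon)$ otherwise. Since $1\in\mathcal P$ and every $p\in\mathcal P$ is at least $T^{-2}$, (3) gives

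$$\Psi^*-2/T\le\gamma\le1-v.$$

Hence $h\le1$ and $|\gamma+\varepsilon|\le2$. For $T\ge9$ we also have $4\le\Lambda\le T/2$, so $\eta M\le1/2$.

For each $p$, Lemma 1 gives $B_{\lambda_I}(d_I)=0$ and $p\,d_{Ia}=\min\{q_{Ia}-V_I,\ p/\lambda_I\}$. All $q_{Ia}$ and $V_I$ lie in $[0,1]$, so

$$-D\le\tilde u_t\le D+1,\qquad p_t|d_t|\le D. \tag{6}$$

In the agent model, the bounds on $s$ also give $|d_t|\le D(1+\log n)/\lambda$.

We have $\tilde u\ge V_\emptyset+p\,d$, and (3) gives $V_\emptyset\ge v-\varepsilon+p(\gamma+\varepsilon)$. Define $S_t=\sum_{r\le t}(\tilde u_r-v+\varepsilon)$. On every path,

$$S_t\ge\sum_{r\le t}p_r\xi_r,\qquad P_t=P_0-th-(S_t-\Xi_t). \tag{7}$$

**Lemma 5.** Suppose $T>K$ and $\theta>0$. For $1\le t\le\min\{\theta,T\}$,

$$P_t\ge P_{t-1}-\ell\qquad\text{and}\qquad S_t\ge\Xi_t-\rho.$$

Moreover, $S_t\ge-5M\Lambda$ in part (b) and $S_t\ge-M$ in part (c).

*Proof.* Part (a) is immediate from (6) and (7).

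*Part (b).* Since $\theta>0$, we have $P_0>-1$, and hence $h>0$. The test did not fire at time $t-1$, so $P_{t-1}>-1$. By (7), $S_{t-1}-\Xi_{t-1}\le P_0+1\le T$. Since $S_{t-1}\ge-(D+1)T$, we get $\Xi_{t-1}\ge-MT$. Therefore

$$1/p_t^\circ\le1+\Lambda,\qquad |\xi_t|\le M/p_t^\circ\le M(1+\Lambda).$$

By (6), the account falls by at most $D+1+D(1+\Lambda)\le2M\Lambda$.

Let $\Phi(\Xi)=\Xi$ for $\Xi\ge0$ and $\Phi(\Xi)=-\eta^{-1}\log(1-\eta\Xi)$ for $\Xi<0$. Then $\Phi(\Xi)\ge\Xi$ and $p_t^\circ=\Phi'(\Xi_{t-1})$. The function $1/\Phi'$ is $\eta$-Lipschitz, and $\Phi''\le\eta(\Phi')^2$ away from $0$. Since $\eta|\xi_t|\le1/(2p_t^\circ)$, we have $\Phi'\le2p_t^\circ$ between $\Xi_{t-1}$ and $\Xi_t$. Taylor's formula gives

$$\Phi(\Xi_t)-\Phi(\Xi_{t-1})\le p_t^\circ\xi_t+2\eta(p_t^\circ\xi_t)^2\le p_t^\circ\xi_t+2\eta M^2.$$

The last terms sum to at most $2M\Lambda$. Replacing $p_t^\circ$ by $p_t$ costs at most $2M(1+\Lambda)/T\le2M$ in total. By (7),

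$$S_t\ge\Phi(\Xi_t)-3M\Lambda\ge\Xi_t-\rho.$$

Finally, $\Xi_t\ge-2MT$, so $\Phi(\Xi_t)\ge-\eta^{-1}\log(1+2\Lambda)\ge-2\eta^{-1}\log T=-2M\Lambda$.

*Part (c).* Here $|\xi_t|\le M$, and the account falls by at most $M$ per round. We have

$$\log(1+\Pi_t)-\log(1+\Pi_{t-1})=\log(1+\eta p_t^\circ\xi_t)\le\eta p_t^\circ\xi_t.$$

Summing, and allowing $2M/T$ for the rounding of $p_t^\circ$,

$$S_t\ge\frac{\log(1+\Pi_t)}\eta-\frac1{\eta T}-\frac{2M}T\ge\frac{\log(1+\Pi_t)}\eta-M\ge-M.$$

Since $\log(1+r)\ge r-r^2$ for $|r|\le1/2$, we have $\log\Pi_t\ge\eta\Xi_t-\eta^2M^2T-\log T$. Hence $S_t\ge\Xi_t-2M\Lambda-M\ge\Xi_t-\rho$. ∎

We can now prove the theorem.

**The fallback case.** If $T\le K$ or $\theta=0$, then $Th\le K+\rho+1$. Repeating $x^{NE}$ has exploitability $0$ and gain $T(\gamma-h)\ge T\gamma-K-\rho-1$. From now on, assume $T>K$ and $\theta>0$.

**The account can be settled.** If the test has not fired before time $T-K$, then (7) and Lemma 5 give

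$$P_{T-K}\le P_0-(T-K)h+\rho=-1.$$

Thus $\theta\le T-K$ on every path. Also $P_\theta\in[-1-\ell,0]\subseteq[-K\Delta,0]$. So $b+P_\theta$ lies between $0$ and $K(F(x')-f)$, and (4) has a solution by continuity.

**Gain.** Put $C_t=(T-t)f+b+P_t$. After round $\theta$, the leader ignores further play. The values of the remaining rounds therefore add up, and by (4) her continuation value is $C_\theta$.

For $t\le\theta$ we have $C_t=C_{t-1}+d_t-\tilde u_t$. Backward induction with Lemma 3(ii) shows that the continuation value after round $t$ is $C_t$ for all $t\le\theta$. In particular $F_T=C_0$, and

$$\mathcal G=T(f-v)+b+P_0\ge T\gamma-K-\rho-1\ge T\Psi^*-K-\rho-3.$$

**Exploitability.** Fix any follower strategy. The event $\{t\le\theta\}$ is determined before round $t$, so Lemma 3(i) gives

$$\mathbb E\sum_{t\le\theta}u(z_t)=\mathbb E\sum_{t\le\theta}\tilde u_t=\mathbb E\,[S_\theta+\theta(v-\varepsilon)].$$

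Each settlement round pays at least $0\ge v-1$, and each later round pays at least $v$ in expectation. Lemma 5 now gives $\mathcal E\le T\varepsilon+K+5M\Lambda$ in part (b), and $\mathcal E\le T\varepsilon+K+M$ in part (c). Substituting the values of $K$ and $\rho$ proves the stated bounds.

**Running time.** The function $\hat B_\beta$ is 1-Lipschitz, and it is the root found in A.1. That root lies in $[\min q,\ \min q+(\log n)/\beta]$. On this interval the sum defining it has slope at most $-\beta$. Bisection therefore evaluates all capped baselines and responses in time polynomial in the number of bits required.

Each of the at most $T^2$ plans $x_p$ is found by approximately maximizing a concave function over $\mathcal X$. The capped response supplies bounded supergradients (see A.6), so this takes polynomial time. A linear program gives $x^{NE}$ and $v$.

The choices of $\gamma$, $p_t$ and $\theta$ all have tolerances. A fixed finite-precision routine can make them, and the analysis above then applies to the exact values of $P_t$, $\Xi_t$ and $\Pi_t$.

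Only (4) is an exact equation. By Lemma 4, bisection finds in polynomial time a rational $x''$ satisfying it within $\kappa^{-DT}$. By the same lemma, these errors change $F_T$ by at most $1$. The exploitability bound does not depend on $x''$. ∎

### A.6 Proof of Proposition 7

Let $x^i$ be the iterates and $y^i$ their capped responses. In the agent model, $\Gamma(y^i_I)/\lambda=V_I-\langle y^i_I,q_I\rangle\in[0,1]$ at live sets, and it is $0$ elsewhere. The modified leaf payoffs thus lie in $[0,D+1]$. In both models, the leader's payoff function in iteration $i$ is $L_\lambda(\cdot,y^i)$ up to a constant.

For payoffs in a range of length $D+1$, CFR has regret at most $(D+1)N\sqrt{Am}$ against any sequence of opponent strategies (Zinkevich et al. 2007). This covers changing leaf payoffs, which can be represented by a final opponent move between $0$ and $D+1$. By concavity and Lemma 2,

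$$\hat F_\lambda(\bar x)\ge\frac1m\sum_iL_\lambda(x^i,y^i)\ge\max_x\frac1m\sum_iL_\lambda(x,y^i)-(D+1)N\sqrt{A/m}.$$

The maximum is at least $\max_x\hat F_\lambda(x)=v+g(\lambda)$. ∎

### A.7 Proof of Proposition 5

Here $v=1/3$, and $y^*=(2/3,1/3)$ yields exactly $v$ against both rows. The leader can induce any nonnegative loss vector $q$ with $\langle y^*,q\rangle=v$. Put

$$\psi(\sigma)=H(\sigma)+\sum_ay_a^*\log\sigma_a,\qquad d(\sigma)_a=-\frac{\log\sigma_a+H(\sigma)}\lambda\ge-\frac{\log2}\lambda.$$

The function $\psi$ is strongly concave. At the uniform distribution it vanishes and has nonzero derivative. Its maximizer $\sigma^*$ therefore satisfies $\psi(\sigma^*)=\Gamma(y^*)>0$.

Let $d^*=d(\sigma^*)$. The vector $v+\Gamma(y^*)/\lambda+d^*$ is nonnegative for $\lambda\ge3$ and has $y^*$-mean $v$. So the leader can induce it, and it earns $v+\Gamma(y^*)/\lambda$. Together with the choice $y=y^*$ in Definition 3, this shows that $g:=g(\lambda)=\Gamma(y^*)/\lambda>0$. Since $F(x^{NE})=v$, the game is nontrivial.

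**Zero exploitability.** Suppose the leader deviates from $x^{NE}$ after some reachable history. The follower can best respond there and play $y^*$ elsewhere, so $\mathcal E>0$. Hence $\mathcal E=0$ forces $x^{NE}$ at all reachable histories, and then $\mathcal G=0$.

**An exponential inequality.** We claim that there is $\nu>0$ such that, for all $\sigma$ with full support,

$$\sum_ay_a^*\exp\big(\nu\,(d_a^*-d(\sigma)_a)\big)\le1. \tag{8}$$

The entries of $d^*-d(\sigma)$ are at most some constant $c_0>0$. Let $\zeta$ be this vector truncated from below at $-3(c_0+1)$.

If some entry is truncated, then $\langle y^*,\zeta\rangle\le-1$. Otherwise $\sigma$ lies in a fixed compact subset of the open simplex. There $d$ is Lipschitz, and $\langle y^*,\zeta\rangle=(\psi(\sigma)-\psi(\sigma^*))/\lambda$ is at most a negative constant times $\|\sigma-\sigma^*\|^2$.

In both cases, a small enough constant $\nu$ gives $\langle y^*,\zeta\rangle\le-\nu\sum_ay_a^*\zeta_a^2$ and $\nu|\zeta_a|\le1$. The inequality $e^r\le1+r+r^2$ for $|r|\le1$ now proves (8).

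**The lower bound on the loss.** Fix $\mathbf x$. Let $U_t$ be the payoff of the first $t$ rounds plus the continuation value $F_{T-t}$. Let $\sigma_t$ be the logit response in round $t$. By (2), the mean of $U_t$ given the past and the follower's action $a_t$ is $U_{t-1}+d(\sigma_t)_{a_t}$.

Let the follower instead draw $\mathbf a=(a_1,\dots,a_T)$ in advance, independently from $y^*$. Define

$$Y=\mathbb E[U_T\mid\mathbf a]-Tv,\qquad N=\sum_t(g+d^*_{a_t}),\qquad N'=\sum_t\big(d^*-d(\sigma_t)\big)_{a_t}.$$

Summing the increments of $U_t$ gives

$$Y=\mathcal G-Tg+N-\mathbb E[N'\mid\mathbf a]. \tag{9}$$

We have $Y\ge-\mathcal E$ and $\mathbb EY=0$. Iterating (8) gives $\mathbb E\,e^{\nu N'}\le1$.

The variable $N$ is a sum of independent, identically distributed, bounded, nonconstant terms of mean zero. By the Berry–Esseen theorem, for a small $c'>0$ and all large $T$, the event $E=\{N\ge c'\sqrt{T\log T}\}$ has probability at least $T^{-1/4}$.

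If $\mathcal E\le T^{1/4}$, then $\mathbb E[Y\mid E]\le\mathcal E/\Pr(E)\le\sqrt T$. By Jensen's inequality, $\mathbb E[N'\mid E]\le\nu^{-1}\log(1/\Pr(E))\le\nu^{-1}\log T$. Conditioning (9) on $E$ yields

$$Tg-\mathcal G\ge c'\sqrt{T\log T}-\sqrt T-\nu^{-1}\log T.$$

The claim follows with $c=c'/2$. ∎

### A.8 Proof of Theorem 6

Write $\bar V=v+g(\lambda)$. The pair of expected average payoffs always lies in $\mathcal U$, and its second coordinate is at most $\bar V$ by Theorem 2. This proves the upper bound.

**Promises that can be kept.** Let $f_0=\min F$ and $\alpha=\bar V-f_0$. The game is nontrivial, so $\alpha>0$. By Lemma 4, $F_j$ is continuous on the connected set of strategies of $G^j$. By Theorem 3(a), there is a constant $c_1$ such that, for all large $j$, the range of $F_j$ contains

$$[\,jf_0,\ j\bar V-c_1\,]. \tag{10}$$

**Inducing a pure profile.** Fix $0<\delta<\alpha/4$ and a pure profile $(x,y)$. For a follower strategy $\sigma$ with full support, set $d_{Ia}=-(\log\sigma_I(a)+H(\sigma_I))/\lambda_I$ at live sets. The logit response to $d_I$ is $\sigma_I$, and $B_{\lambda_I}(d_I)=0$.

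Use the baseline $V_I=\max_a(q_{Ia}-d_{Ia})$, so that $\tilde u-d\le V_\emptyset$ at all reachable leaves. As $\sigma\to y$, the number $d_{Ia}$ tends to $0$ for the action chosen by $y$ and to $+\infty$ for the others. Backward induction gives $V_\emptyset\to u(x,y)$. Fix $\sigma$ such that $V_\emptyset\le u(x,y)+\delta^2$ and both payoffs of $(x,\sigma)$ are within $\delta^2$ of those of $(x,y)$.

**The strategy.** Let $(\bar w,\bar u)$ attain the maximum in the theorem. Choose a sequence of pure profiles whose payoffs $(w_t,u_t)$ have averages converging to $(\bar w,\bar u)$. Let $m=\lfloor(1-\delta)T\rfloor$. In round $t\le m$, the leader plays her part of profile $t$, with $d$ and $\tilde u$ as above. She maintains the promise

$$C_t=\sum_{t<r\le m}(u_r+\delta^2)+(T-m)f_0+Y_t,\qquad Y_t=\sum_{r\le t}(u_r+\delta^2+d_r-\tilde u_r).$$

Thus $C_t=C_{t-1}+d_t-\tilde u_t$. The increments of $Y_t$ are nonnegative. When the follower plays $\sigma$, they have mean at most $2\delta^2$ by Lemma 3(i).

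The slack $Q_t=(T-t)\bar V-c_1-C_t$ changes per round by at most a constant $c_2$ independent of $T$. Since $\bar u\le\bar V$, for large $T$ and all $t\le m$,

$$Q_t\ge\delta\alpha T-\delta^2T-o(T)-Y_t\ge\delta\alpha T/2+c_2-Y_t. \tag{11}$$

Stop at the first time $\theta$ at which $Q_\theta\le c_2$ or $\theta=m$. Then $Q_\theta\ge0$. Also $C_\theta\ge(T-\theta)f_0$. If $\theta=m$, this follows from $Y_m\ge0$. Otherwise it follows, for large $T$, from $Q_\theta\le c_2$ and $T-\theta\ge\delta T$. By (10), the leader can continue with a strategy whose value under $F_{T-\theta}$ is exactly $C_\theta$.

**The payoff.** By Lemma 3(ii) and backward induction, the follower plays the intended $\sigma$ in every round up to $\theta$. Hence $\mathbb EY_\theta\le2\delta^2T$. By (11), stopping before $m$ requires $Y_\theta\ge\delta\alpha T/2$. By Markov's inequality, this has probability at most $4\delta/\alpha$. Since $w\ge0$, the leader earns at least

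$$(1-4\delta/\alpha)\sum_{t\le m}(w_t-\delta^2).$$

Divide by $T$, let $T\to\infty$, and then let $\delta\to0$. ∎
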